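# Limits to improving the modified Newton's method under a center-Lipschitz condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Using nondiscrete induction, Argyros and Hilout bounded the error of the $n$-th modified Newton iterate by a number $P_n$. It depends only on the center-Lipschitz constant $L_0$ and a bound $r_0$ on the first step, where $2L_0r_0\le1$. We determine how far $P_n$ can be improved, when no further constant is prescribed, by any deterministic method that examines the operator and its derivatives at $n$ points. In $\ell_1$ no improvement is possible. In an infinite-dimensional real Hilbert space the optimal error is $P_n(1+nt(1-t))^{-1/2}$ up to absolute constants, where $t=1-(1-2L_0r_0)^{1/2}$. For $t<1$ we find its exact asymptotic constant, which is attained by lengthening the first step of the modified Newton's method. In $\ell_p$, for $2\le p<\infty$ and $t<1$, the optimal gain has order $n^{1/p}$. For methods that use only operator values and the initial derivative, the result in $\ell_1$ and the order in Hilbert space already hold for quadratic operators.

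*Keywords:* modified Newton's method, center-Lipschitz condition, estimate function, optimal error bound, lower bound

*MSC 2020:* 65J15, 65Y20, 47H10

## 1. Introduction

Let $\mathscr X$ be a real Banach space and let $\mathscr D=\overline U(x_0,R)$ be a closed ball in it. We ask how accurately a solution $x^\star$ of

$$F(x)=0\tag{1.1}$$

can be located by $n$ evaluations of a Fréchet-differentiable operator $F\colon\mathscr D\to\mathscr X$. We assume that $F'(x_0)$ is boundedly invertible and that, for $x,y\in\mathscr D$ and positive constants $r_0,L,L_0$,

$$\|F'(x_0)^{-1}F(x_0)\|\le r_0,\tag{1.2}$$

$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|,\tag{1.3}$$

$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le L_0\|x-x_0\|.\tag{1.4}$$

Newton's method (NM) and the modified Newton's method (MNM)

$$y_{k+1}=y_k-F'(x_0)^{-1}F(y_k),\qquad y_0=x_0,$$

were analyzed by Kantorovich [7] under the hypothesis $2Lr_0\le1$. Potra and Pták obtained sharp error bounds for them by nondiscrete induction [13], [14]. For (MNM) the weaker hypothesis

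$$H_M=2L_0r_0\le1,\qquad R\ge b_M=\frac{t}{L_0},\qquad t=1-(1-2L_0r_0)^{1/2},\tag{1.5}$$

is sufficient [1], [5]. We assume (1.5) throughout. Put $a_M=(1-t)/L_0$ and

$$\omega(r)=\tfrac12L_0r^2+r\big(1-(L_0^2a_M^2+2L_0r)^{1/2}\big),\qquad s(r)=\Big(a_M^2+\frac{2r}{L_0}\Big)^{1/2}-a_M.$$

By Argyros and Hilout [2, Theorem 4.5], equation (1.1) has exactly one solution $x^\star$ in $\overline U(x_0,b_M)$, and

$$\|y_n-x^\star\|\le P_n:=s(\omega^{(n)}(r_0)),\tag{1.6}$$

where $\omega^{(n)}$ is the $n$-th iterate of $\omega$. The constant $L$ does not enter this bound.

A scalar quadratic gives equality in (1.6). This shows only that the analysis of (MNM) is sharp. Another method might obtain more from the same hypotheses.

For contractions with a given factor $q$ and a given initial error, the corresponding question has been answered. In high-dimensional Euclidean spaces the factor $q^n$ of simple iteration is optimal among deterministic methods that use operator values (Nemirovsky [10]; see also [17]). Jang and Ryu [6] recently extended this to methods that use derivatives of any fixed order. Optimal residual bounds are given in [12].

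These results do not decide whether (1.6) is optimal. Under (1.4) the contraction factor of (MNM) vanishes at $x_0$, and its value at $x^\star$ is tied to the position of $x^\star$. We show that the answer then depends on the norm. Let $E_n(\mathscr X)$ be the least worst-case error of a deterministic $n$-point method, with $L$ finite but not prescribed (Definition 2.1). We prove:

▷ $E_n(\ell_1)=P_n$ for every $n\ge1$.

▷ In an infinite-dimensional Hilbert space $\mathscr H$, the ratio $P_n/E_n(\mathscr H)$ equals $(1+nt(1-t))^{1/2}$ up to absolute constants. For fixed $t<1$,

$$E_n(\mathscr H)\sim\frac{t^n}{L_0}\Big(\frac{t(1-t)}{\mathrm e\,(2-t)\,n}\Big)^{1/2}\qquad(n\to\infty).\tag{1.7}$$

▷ For $2\le p<\infty$ and fixed $t<1$, the ratio $P_n/E_n(\ell_p)$ has exact order $n^{1/p}$.

The gains cost no additional evaluation. They are achieved, with $b=b_M$, by the stretched method (SMNM)

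$$z_1=x_0-\frac b{r_0}F'(x_0)^{-1}F(x_0),\qquad z_{k+1}=z_k-F'(x_0)^{-1}F(z_k),\tag{1.8}$$

where $r_0\le b\le b_M$. Lengthened steps are a known device for (NM) at singular solutions [8].

Our lower bounds use the resisting oracles of Nemirovsky and Yudin [11]. Chain constructions that hide coordinates from derivatives appear in [3], and Kirszbraun's theorem serves as an interpolation tool in [15]. To reach the constant in (1.7), we embed the Riemannian metric $\|x\|\,\|\mathrm dx\|$ isometrically in a Hilbert space. This allows us to keep a whole sphere of solutions consistent with the answers given to the method.

Section 2 fixes the model and recalls the analysis of (MNM). Sections 3 and 4 contain the upper and lower bounds, which are combined in Section 5. Section 6 gives numerical values.

## 2. Methods, estimate functions and (MNM)

**Definition 2.1.** Fix $x_0,L_0,r_0,R$ as in (1.5). Let $\mathscr F$ be the class of operators that satisfy (1.2), (1.4), and (1.3) with some finite $L$ depending on the operator.

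An *$n$-point method* is a deterministic rule that is given these data and $F'(x_0)$. It chooses $v_1,\dots,v_n\in\mathscr D$ successively and returns a point $y\in\mathscr X$. After each choice it receives the germ of $F$ at $v_k$, hence $F(v_k)$ and all derivatives that exist there. We put

$$E_n(\mathscr X)=\inf_{\text{methods}}\ \sup_{F\in\mathscr F}\|y-x^\star\|.$$

We define $E_n^Q(\mathscr X)$ in the same way, except that the method receives only the values $F(v_k)$, and $F$ ranges over the polynomials of degree at most two in $\mathscr F$.

Such polynomials satisfy (1.3) with $L=L_0$. Lower bounds on $E^Q_n$ therefore apply also under Kantorovich's original hypotheses. An error bound for $y_n$ or $z_n$ that is valid on $\mathscr F$ is an upper bound for both $E_n$ and $E_n^Q$.

In all proofs we translate and rescale so that $x_0=0$ and $L_0=1$. This multiplies distances by $L_0$ and replaces $r_0$ by $h=L_0r_0$. Then

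$$h=t-\tfrac12t^2,\qquad h\le t\le2h.$$

The map $T(x)=x-F'(0)^{-1}F(x)$ satisfies

$$\|T(0)\|\le h,\qquad\|T'(x)\|\le\|x\|.\tag{2.1}$$

Conversely, if (2.1) holds and $T'$ is Lipschitz on $\mathscr D$, then $F=I-T$ belongs to $\mathscr F$ and $F'(0)=I$. Integration along a segment gives

$$\|T(x)-T(y)\|\le\tfrac12(\|x\|+\|y\|)\,\|x-y\|.\tag{2.2}$$

In particular $\|T(x)\|\le h+\frac12\|x\|^2$, so $T$ maps $\overline U(0,t)$ into itself.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ involve absolute constants only. The next lemma contains (1.6); we include its proof for completeness.

**Lemma 2.2.** *Let $m_0=0$ and $m_{k+1}=h+\frac12m_k^2$. Under* (2.1), *$T$ has exactly one fixed point $x^\star$ in $\overline U(0,t)$, and $\|y_n-x^\star\|\le t-m_n=P_n$. Moreover,*

$$P_n\asymp t^{n+1}\Big(1-t+\frac1n\Big)\qquad(n\ge1),\tag{2.3}$$

*and $P_n\sim2/n$ if $t=1$.*

*Proof.* The sequence $m_k$ increases to $t$. By (2.2) and induction, $\|y_k\|\le m_k$ and $\|y_{k+1}-y_k\|\le m_{k+1}-m_k$. Hence $y_k$ converges to a fixed point in $\overline U(0,t)$. By (2.2) again, every fixed point $z$ in that ball satisfies $\|z-y_k\|\le t-m_k$. This gives uniqueness and the error bound.

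For $r=m_{k+1}-m_k$ we have $(1-t)^2+2r=(1-m_k)^2$. Thus $s(r)=t-m_k$ and $\omega(r)=m_{k+2}-m_{k+1}$, so $P_n=t-m_n$.

Finally, $P_0=t$ and $P_{k+1}=P_k(t-P_k/2)$, whence

$$\frac{t^{k+2}}{P_{k+1}}-\frac{t^{k+1}}{P_k}=\frac{t^{k+1}}{2t-P_k}\in\big[\tfrac12t^k,\ t^k\big].$$

Summation gives (2.3), because $\sum_{k<n}t^k\asymp(1-t+1/n)^{-1}$. For $t=1$ the increments tend to $\frac12$. □

We use the Kirszbraun–Valentine theorem in the following form.

**Lemma 2.3** [9], [18]**.** *A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.*

For $0\le\delta\le t$ we write

$$q=t-\delta,\qquad f=h-q+\tfrac12q^2=\delta\big(1-t+\tfrac12\delta\big),\qquad\Delta=\frac{f(q^2-f)}{2h},\qquad\kappa=\frac{2t^2(1-t)}{2-t}.\tag{2.4}$$

Since $f(q^2-f)=\frac14q^4-(q-h)^2$ and $q\le2h$, we have

$$q-\Delta=\frac{q^2+h^2-q^4/4}{2h},\qquad\Delta\le\frac{q^2f}{2h}\le q\delta(1-q).\tag{2.5}$$

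## 3. Enlarging the first step

In normalized form, (SMNM) reads $z_1=(b/h)y_1$ and $z_{k+1}=T(z_k)$, where $y_1=T(0)$ and $h\le b\le t$. All $z_k$ lie in $\overline U(0,t)$. In this section $q=\|x^\star\|$, $\delta=t-q$ and $\varepsilon_k=\|z_k-x^\star\|$. By (2.2),

$$\|x^\star-y_1\|\le\tfrac12q^2,\qquad\varepsilon_{k+1}\le\tfrac12(\|z_k\|+q)\,\varepsilon_k.\tag{3.1}$$

Consequently $\varepsilon_1\le\frac12t^2+(t-h)=t^2$ and

$$\varepsilon_n\le\varepsilon_1\big(t-\tfrac12\delta\big)^{n-1}\le2\varepsilon_1t^{n-1}\mathrm e^{-n\delta/(2t)}.\tag{3.2}$$

Thus the slowest convergence requires $\delta$ to be small. In a uniformly convex space this forces $x^\star$ to be close to $(t/h)y_1$.

**Proposition 3.1.** *Let $\mathscr X$ be a Hilbert space. The following bounds hold uniformly on $\mathscr F$.*

(a) *If $b=t$, then $\varepsilon_n\le t^{n+1}$ and $\varepsilon_n\lesssim t^n(1+nt(1-t))^{1/2}/n$.*

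(b) *If $b=t$ and $t<1$ is fixed, then $\varepsilon_n\le(1+o(1))\,t^{n-1}\big(\kappa t/(2\mathrm en)\big)^{1/2}$.*

(c) *If $t=1$, $n\ge3$ and $b=1-1/(n-1)$, then $\varepsilon_n\le2/(3(n-1))$.*

*Proof.* With $\lambda=b/h\ge1$,

$$\varepsilon_1^2=\lambda\|x^\star-y_1\|^2-(\lambda-1)q^2+\lambda(\lambda-1)\|y_1\|^2.$$

Insert (3.1) and $\|y_1\|\le h$, and use (2.5). This gives

$$\varepsilon_1^2\le(b-q)^2+2b\Delta\le(b-q)^2+\frac{bq^2f}{h}.\tag{3.3}$$

For $b=t$ we have $t^3/h=2t^2/(2-t)$, so

$$\varepsilon_1^2\le\kappa\delta+2\delta^2.\tag{3.4}$$

(a) The first bound follows from (3.2) and $\varepsilon_1\le t^2$. For the second, insert (3.4) into (3.2) and maximize over $\delta$:

$$\varepsilon_n\lesssim t^{n-1}\big((\kappa t/n)^{1/2}+t/n\big).$$

Now use $\kappa\le2t^2(1-t)$.

(b) If $\delta>n^{-1/2}$, then (3.2) gives $\varepsilon_n\le2t^{n+1}\mathrm e^{-\sqrt n/2}$, which is negligible. Let $\delta\le n^{-1/2}$. Then $\varepsilon_1^2\le(1+o(1))\kappa\delta=o(1)$. We use $\|z_k\|\le q+\varepsilon_k$ in (3.1), together with $\varepsilon_k\le t^{k-1}\varepsilon_1$:

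$$\varepsilon_n\le\varepsilon_1q^{n-1}\exp\frac{\varepsilon_1}{2q(1-t)}\le(1+o(1))\,t^{n-1}(\kappa\delta)^{1/2}\mathrm e^{-(n-1)\delta/t}.$$

The function $\delta^{1/2}\mathrm e^{-(n-1)\delta/t}$ has maximum $(t/(2\mathrm e(n-1)))^{1/2}$.

(c) Put $m=n-1$, $\alpha_1=1/m$ and $\alpha_{k+1}=\alpha_k(1-\alpha_k/2)$. By induction $\|z_k\|\le1-\alpha_k$. Since $1/\alpha_{k+1}\ge1/\alpha_k+\frac12$, we have $\alpha_n\le2/(3m)$.

The factor in (3.1) is at most $1-\alpha_k/2-\delta/2\le(1-\alpha_k/2)\mathrm e^{-\delta/2}$. By (3.3), $\varepsilon_1^2\le(\delta-1/m)^2+\delta^2$. With $v=m\delta$ we obtain

$$\varepsilon_n^2\le\alpha_n^2\,(2v^2-2v+1)\,\mathrm e^{-v}.$$

It remains to note that, for $v\ge0$,

$$\mathrm e^v-(2v^2-2v+1)\ge v\big(3-\tfrac32v+\tfrac16v^2+\tfrac1{24}v^3\big)\ge0.$$

The last inequality is clear for $v\le2$. For $v\ge2$ the bracket is at least $3-\frac32v+\frac14v^2>0$. □

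**Proposition 3.2.** *Let $b=t<1$ be fixed. If $\mathscr X$ is uniformly convex, then $\varepsilon_n=o(t^n)$. If $\mathscr X=\ell_p$ with $2\le p<\infty$, then $\varepsilon_n=O(t^nn^{-1/p})$. Both bounds are uniform on $\mathscr F$.*

*Proof.* The vectors $u=y_1/h$ and $w=2(x^\star-y_1)/t^2$ lie in the unit ball, and

$$\frac{x^\star}t=(1-t)u+t\,\frac{u+w}2,\qquad x^\star-z_1=t^2\,\frac{w-u}2.$$

The first identity gives $\|(u+w)/2\|\ge1-\delta/t^2$. By uniform convexity, $\varepsilon_1\to0$ uniformly as $\delta\to0$. Together with (3.2) this proves the first claim.

In $\ell_p$, Clarkson's inequality [4] yields $\|(w-u)/2\|^p\le1-\|(u+w)/2\|^p\le p\delta/t^2$. Insert this into (3.2) and maximize over $\delta$. □

## 4. Operators that resist every method

Given a method, we construct $T$ while answering its queries, and then take $F=I-T$. The finished operator agrees with all the answers. Hence the method, applied to it, makes the same queries and returns the same point.

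We begin with sequence spaces. Following [3], call $G\colon\mathbb R^N\to\mathbb R^N$ a *zero-chain* if, for every $k\ge1$,

$$\xi_j=0\ \text{ for all } j\ge k\quad\Longrightarrow\quad G_j(\xi)=0\ \text{ for all } j>k.$$

**Lemma 4.1.** *Let $1\le p<\infty$ and $N>n$. Let $G$ be a $C^\infty$ zero-chain satisfying* (2.1) *on $\ell_p^N$, and let $\xi^\star$ be its fixed point in $\overline U(0,t)$. Then*

$$E_n(\ell_p)\ge\|(\xi_j^\star)_{j>n}\|_p.$$

*If $G$ has degree at most two, the same bound holds for $E_n^Q(\ell_p)$.*

*Proof.* For $\tau>0$ take a smooth function $\chi$ that vanishes near $0$ and satisfies $0\le\chi'\le1$ and $|\chi(r)-r|\le\tau$. Put $G^\tau(\xi)=G(\chi(\xi_1),\dots,\chi(\xi_N))$. This map satisfies (2.1). By compactness and uniqueness, its fixed point $\xi^\tau\in\overline U(0,t)$ tends to $\xi^\star$ as $\tau\to0$.

Fix $N$ disjoint blocks of $n+2$ coordinates of $\ell_p$. On the $j$-th block we shall choose a functional $\varphi_j$ and a vector $g_j$ with $\|\varphi_j\|=\|g_j\|=\varphi_j(g_j)=1$. The size of the block allows us to make $\varphi_j$ vanish at any $n+1$ prescribed vectors. Put

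$$\Pi x=(\varphi_j(x))_{j\le N},\qquad J\xi=\sum_j\xi_jg_j,\qquad T=J\circ G^\tau\circ\Pi.$$

Then $\|\Pi\|\le1$, $J$ is an isometry and $\Pi J=I$. So $T$ satisfies (2.1), $T'$ is Lipschitz on bounded sets, and $x^\star=J\xi^\tau$.

When $v_k$ is queried, choose $\varphi_k$ vanishing at $v_1,\dots,v_k$. All later functionals will also vanish at $v_k$. For $x$ near $v_k$ we therefore have

$$T(x)=\sum_{j\le k}G_j\big(\chi(\varphi_1(x)),\dots,\chi(\varphi_{k-1}(x)),0,\dots,0\big)\,g_j.$$

This germ is determined by the choices already made.

When the method returns $y$, choose $\varphi_j$ for $j>n$ vanishing at $v_1,\dots,v_n,y$. Then

$$\|x^\star-y\|\ge\|\Pi(x^\star-y)\|\ge\|(\xi^\tau_j)_{j>n}\|_p.$$

Let $\tau\to0$. For $E_n^Q$ take $\chi(r)=r$ instead. The formula for $T(x)$ still holds at $x=v_k$, which is all that is needed. □

**Proposition 4.2.**

(a) *For all $n\ge1$, both $E_n(\ell_1)$ and $E^Q_n(\ell_1)$ are at least $P_n$.*

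(b) *If $t<1$ and $1\le p<\infty$, then $E_n(\ell_p)\ge c\,t^nn^{-1/p}$ with $c=c(p,t)>0$.*

*Proof.* (a) Put $S_0=0$, $S_k=\xi_1+\dots+\xi_k$ and

$$G_1=h,\qquad G_{k+1}=\tfrac12(S_k^2-S_{k-1}^2)\quad(1\le k<N).$$

This is a quadratic zero-chain. Since $(G'(\xi)\eta)_{k+1}=\sum_{\max(i,j)=k}\xi_i\eta_j$, it satisfies (2.1) on $\ell_1^N$. At the fixed point $S_{k+1}=h+\frac12S_k^2$, so $S_k=m_k$. Lemma 4.1 gives the bound $m_N-m_n$, which tends to $P_n$ as $N\to\infty$.

(b) Fix a smooth function $\lambda$ with $0\le\lambda(r)\le|r|$, equal to $0$ for $r\le t/4$ and to $r$ for $r\ge t/2$. Then $|\lambda'(r)|\le M|r|$ for some $M=M(t)$. Put

$$K=M^p\Big(1+2^p\sum_{k\ge2}k^{2(p-1)}t^{p(k-1)}\Big),\qquad A=(Kn)^{-1/p},\qquad\theta_k=1-k^{-2}.$$

Take smooth functions $\psi_k$ with $|\psi_k'|\le1$, $|\psi_k|\le2At^{k-1}$, and $\psi_k(r)=r$ for $|r|\le At^{k-1}$. With $N=n+1$, define the zero-chain

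$$G_1=h+\tfrac12\big(1-\tfrac1n\big)\xi_1^2,\qquad G_2=A\lambda(\xi_1),\qquad G_{k+1}=\theta_k\lambda(\xi_1)\psi_k(\xi_k)\quad(2\le k\le n).$$

For $k\ge2$, convexity of $r\mapsto r^p$ gives

$$|(G'(\xi)\eta)_{k+1}|^p\le|\xi_1|^p\big(\theta_k|\eta_k|+2MAt^{k-1}|\eta_1|\big)^p\le|\xi_1|^p\big(|\eta_k|^p+k^{2(p-1)}(2MAt^{k-1})^p|\eta_1|^p\big).$$

Sum over $k$ and add the first two coordinates. The coefficient of $|\xi_1|^p|\eta_1|^p$ is then at most $1-\frac1n+KA^p=1$. Hence (2.1) holds.

The first coordinate $q$ of the fixed point lies in $[h,t]\subseteq[t/2,t]$. By (2.4) it satisfies $(1-t)(t-q)\le f=q^2/(2n)$. Thus $q^n\ge c(t)\,t^n$. By induction, $\xi^\star_k=Aq^{k-1}\prod_{j=2}^{k-1}\theta_j$ for $k\ge2$. The product is at least $\frac12$, so $\xi^\star_{n+1}\ge Aq^n/2$. Apply Lemma 4.1. □

From now on $\mathscr H$ is an infinite-dimensional real Hilbert space. The preceding chain loses a constant factor, so (1.7) needs another construction. Define a map into the Hilbert tensor power $\mathscr H^{\otimes4}$ by

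$$\Phi(x)=\frac{x\otimes x\otimes x\otimes x}{2\|x\|^2},\qquad\Phi(0)=0,$$

and put $d(x,y)=\|\Phi(x)-\Phi(y)\|$. Kernels formed from powers of the inner product are classical [16]. We have $d(0,x)=\frac12\|x\|^2$ and, for $x,y\ne0$,

$$4\,d(x,y)^2=\|x\|^4+\|y\|^4-\frac{2\langle x,y\rangle^4}{\|x\|^2\|y\|^2}.\tag{4.1}$$

The fourth power is chosen because it gives

$$\|\Phi'(x)v\|=\|x\|\,\|v\|.\tag{4.2}$$

Indeed, write $x=ru$ with $r>0$ and $\|u\|=1$, and $v=\alpha u+w$ with $w\perp u$. Then $\Phi'(x)v$ equals $r\alpha\,u^{\otimes4}$ plus $r/2$ times the sum of the four tensors obtained by replacing one factor $u$ with $w$. These five tensors are orthogonal, which proves (4.2). Also $\Phi'(0)=0$.

Call a family of pairs $(v_i,w_i)\in\mathscr H\times\mathscr H$ *$\theta$-compatible* if $\|w_i-w_j\|\le\theta\,d(v_i,v_j)$ for all $i,j$.

**Lemma 4.3.** *Let $0<\theta<1$, and let $(v_i,w_i)$ be a finite $\theta$-compatible family with $v_0=0$ and $\|w_0\|\le h$. Then there is a $C^\infty$ map $T\colon\mathscr H\to\mathscr H$ satisfying* (2.1), *with $T'$ Lipschitz on bounded sets, such that $T=w_i$ near $v_i$ for every $i$.*

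*Proof.* Let $W$ be the span of all $v_i,w_i$, and fix $\theta<\theta'<1$. For small $\tau>0$,

$$\|w_i-w_j\|\le\theta'd(x,y)\qquad\text{for } x\in\overline U(v_i,2\tau),\ y\in\overline U(v_j,2\tau).$$

This is trivial if $w_i=w_j$ and follows from continuity otherwise. So the assignment $\Phi(x)\mapsto w_i$, for $x\in\overline U(v_i,2\tau)$, is well defined and $\theta'$-Lipschitz. Extend it by Lemma 2.3 to $\Psi\colon\mathscr H^{\otimes4}\to W$. By (4.2), $\Psi\circ\Phi$ is $\theta'r$-Lipschitz on $\overline U(0,r)$ for every $r$.

Convolve its restriction to $W$ with a smooth probability density supported in the ball of radius $(1-\theta')\tau$. The resulting map $T_1$ equals $w_i$ within distance $\tau$ of $v_i$. In particular $T_1'(x)=0$ for $\|x\|<\tau$. For $\|x\|\ge\tau$,

$$\|T_1'(x)\|\le\theta'\big(\|x\|+(1-\theta')\tau\big)\le\|x\|.$$

Let $T$ be $T_1$ composed with the orthogonal projection onto $W$. □

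In the next two propositions, let $0<\delta<t$ be such that $f<q^2$ in (2.4). Then $0<\Delta<q$ by (2.5). We put

$$\gamma=q-\Delta,\qquad\varrho^2=q^2-\gamma^2=\Delta(2q-\Delta).\tag{4.3}$$

**Proposition 4.4.** *For every $n\ge1$, $\ E_n(\mathscr H)\ge\varrho\,q^{n-1}(1+8\delta)^{-1/2}$.*

*Proof.* Take $\theta<1$ so close to $1$ that $\gamma_\theta=(q^2+h^2-\theta^2q^4/4)/(2h)$ lies in $(0,q)$. Define

$$\varrho_1^2=q^2-\gamma_\theta^2,\qquad\varrho_{k+1}^2=\frac{\theta^2q^4}{4}\Big(1-\Big(1-\frac{\varrho_k^2}{q^2}\Big)^4\Big).\tag{4.4}$$

Bernoulli's inequality gives $0<\varrho_{k+1}\le q\varrho_k$.

We answer the query $v_k$ by declaring $T$ equal to a constant $w_k$ near $v_k$. We also fix a value $w_0$ at $v_0=0$. After $k$ answers we maintain a point $c_k$ and a closed subspace $V_k$ of finite codimension such that:

(i) $V_k$ is orthogonal to $c_k,w_0,\dots,w_k$, and $\|c_k\|^2+\varrho_k^2=q^2$;

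(ii) for every $z$ in the sphere $\mathscr S_k=\{c_k+\varrho_kg:\ g\in V_k,\ \|g\|=1\}$, the pairs $(v_0,w_0),\dots,(v_k,w_k),(z,z)$ are $\theta$-compatible.

*The first answer.* Choose a unit vector $u\perp v_1$. Put $w_0=w_1=hu$, $c_1=\gamma_\theta u$ and $V_1=\{u,v_1\}^\perp$. Every $z\in\mathscr S_1$ is orthogonal to $v_1$, so

$$\|z-hu\|=\tfrac12\theta q^2=\theta\,d(0,z)\le\theta\,d(v_1,z).$$

Thus (i) and (ii) hold for $k=1$.

*The next answer.* Let $v=v_{k+1}$. Choose an orthonormal sequence $g_0,g_1,\dots$ in $V_k\cap v^\perp$. Put

$$c_{k+1}=c_k+(\varrho_k^2-\varrho_{k+1}^2)^{1/2}g_0,\qquad a_j=c_k+\varrho_kg_j,\qquad a_j'=c_{k+1}+\varrho_{k+1}g_j\quad(j\ge1).$$

We claim that the pairs $(v_i,w_i)$, $i\le k$, together with all auxiliary pairs $(a_j,a_j')$, are $\theta$-compatible. By (i) and (ii),

$$\|w_i-a_j'\|^2=\|w_i-c_k\|^2+\varrho_k^2=\|w_i-a_j\|^2\le\theta^2d(v_i,a_j)^2.$$

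For $j\ne l$ we have $\|a_j\|=q$ and $\langle a_j,a_l\rangle=q^2-\varrho_k^2$. Hence (4.1) and (4.4) give

$$\theta^2d(a_j,a_l)^2=2\varrho_{k+1}^2=\|a_j'-a_l'\|^2.$$

This proves the claim.

Apply Lemma 2.3 to the map $\Phi(v_i)\mapsto w_i$, $\Phi(a_j)\mapsto a_j'$, and let $w_{k+1}$ be the value of the extension at $\Phi(v)$. The pair $(v,w_{k+1})$ is compatible with all earlier answers. Moreover,

$$\|w_{k+1}-c_{k+1}\|^2+\varrho_{k+1}^2-2\varrho_{k+1}\langle w_{k+1},g_j\rangle=\|w_{k+1}-a_j'\|^2\le\theta^2d(v,a_j)^2.\tag{4.5}$$

Put $V_{k+1}=V_k\cap\{v,w_{k+1},g_0\}^\perp$. Then (i) holds for $k+1$, and $\mathscr S_{k+1}\subseteq\mathscr S_k$. Let $z\in\mathscr S_{k+1}$. Both $z$ and $a_j$ have norm $q$, and both have inner product $\langle c_k,v\rangle$ with $v$. Therefore $d(v,a_j)=d(v,z)$ for all $j$. Since $\langle w_{k+1},g_j\rangle\to0$, letting $j\to\infty$ in (4.5) gives

$$\|w_{k+1}-z\|^2=\|w_{k+1}-c_{k+1}\|^2+\varrho_{k+1}^2\le\theta^2d(v,z)^2.$$

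So (ii) holds for $k+1$. The auxiliary pairs are now discarded.

*The operator.* When the method returns $y$, choose $z\in\mathscr S_n$ with $\|z-y\|\ge\varrho_n$. One of any two antipodal points will do. Lemma 4.3 gives a map $T$ that agrees with all answers and has $T(z)=z$. As $\|z\|=q<t$, we have $z=x^\star$. Hence $E_n(\mathscr H)\ge\varrho_n$.

The number $\varrho_n$ is continuous in $\theta$, so this bound also holds with $\theta=1$ in (4.4). In that case $\varrho_1=\varrho$.

*The size of $\varrho_n$.* Let $\theta=1$ and $\sigma_k=\varrho_k^2/q^2$. From $(1-\sigma)^4\le(1+4\sigma)^{-1}$ on $[0,1]$ we get $q^2/\sigma_{k+1}\le1/\sigma_k+4$. Therefore

$$\frac{q^{2(n-1)}}{\sigma_n}\le\frac1{\sigma_1}+\frac4{1-q^2}\le\frac{1+8\delta}{\sigma_1}.$$

The last step uses $\sigma_1\le2\Delta/q\le2\delta(1-q)$, which follows from (2.5). □

If the method uses only values, an explicit quadratic operator is almost as difficult.

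**Proposition 4.5.** *For every $n\ge1$, $\ E_n^Q(\mathscr H)\ge\varrho\,\gamma^{n-1}$.*

*Proof.* Choose a unit vector $u\perp v_1$. Write $x^0=\langle x,u\rangle$, and let $\bar x$ be the orthogonal projection of $x$ onto $V=\{u,v_1\}^\perp$. Let $g_1,g_2,\dots$ be an orthonormal sequence in $V$, to be chosen below.

Put $\beta=\varrho(1-\gamma^2)^{1/2}$. By (2.5), $(\gamma-h)^2+\varrho^2=q^4/4$. Hence $(\gamma-h)^2+\beta^2=(\gamma^2-\varrho^2)^2/4$, and this number is positive. So

$$w=\frac{2\big((\gamma-h)u+\beta g_1\big)}{\gamma^2-\varrho^2}$$

is a unit vector orthogonal to $g_2,g_3,\dots$. Define

$$T(x)=hu+\tfrac12\big((x^0)^2-\|\bar x\|^2\big)w+x^0\sum_{j\ge1}\langle x,g_j\rangle\,g_{j+1}.$$

Condition (2.1) holds, because the mixed terms cancel in

$$\|T'(x)v\|^2\le\big(x^0v^0-\langle\bar x,\bar v\rangle\big)^2+\|x^0\bar v+v^0\bar x\|^2\le\|x\|^2\|v\|^2.$$

Substitution shows that $\gamma u+\beta\sum_{j\ge1}\gamma^{j-1}g_j$ is a fixed point. Its norm is $q<t$, so it is $x^\star$.

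The first answer is $T(v_1)=hu$. When $v_{k+1}$ is queried, choose $g_k$ orthogonal to $v_1,\dots,v_{k+1}$. All later $g_j$ will be orthogonal to these points too, so $T(v_{k+1})$ involves only $g_1,\dots,g_k$. When the method returns $y$, choose the $g_j$ with $j\ge n$ orthogonal to $y$ and to all queries. Then

$$\|x^\star-y\|^2\ge\beta^2\sum_{j\ge n}\gamma^{2(j-1)}=\varrho^2\gamma^{2(n-1)}.\qquad\square$$

## 5. Optimal error bounds

We state the results in the original scale.

**Theorem 5.1.** *Assume* (1.5) *and let $n\ge1$. Then $E_n(\mathscr X)\le P_n$ for every real Banach space $\mathscr X$, and*

$$E_n(\ell_1)=E_n^Q(\ell_1)=P_n=s(\omega^{(n)}(r_0)).$$

*Proof.* Combine Lemma 2.2 and Proposition 4.2(a). □

**Theorem 5.2.** *Assume* (1.5), *and let $\mathscr H$ be an infinite-dimensional real Hilbert space.*

(a) *For all $n\ge1$ and $0<t\le1$,*

$$E_n(\mathscr H)\asymp E_n^Q(\mathscr H)\asymp\frac{P_n}{(1+nt(1-t))^{1/2}}.$$

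*The method* (SMNM) *with $b=b_M$ attains this order.*

(b) *For fixed $t<1$, formula* (1.7) *holds, and the worst-case error of* (SMNM) *with $b=b_M$ is $(1+o(1))E_n(\mathscr H)$. Moreover,*

$$0.92<\Big(\frac{2-t}{2-t^2}\Big)^{1/2}\le\liminf_{n\to\infty}\frac{E_n^Q(\mathscr H)}{E_n(\mathscr H)}\le\limsup_{n\to\infty}\frac{E_n^Q(\mathscr H)}{E_n(\mathscr H)}\le1.$$

(c) *For $t=1$ we have $P_n\sim2/(L_0n)$, whereas*

$$\frac{1-o(1)}{\mathrm eL_0n}\le E_n(\mathscr H)\le\frac2{3L_0(n-1)}\qquad(n\ge3).$$

*The same bounds hold for $E_n^Q(\mathscr H)$.*

*Proof.* (a) Put

$$B_n=\begin{cases}t^{n+1},&nt<1,\\ t^n(1+nt(1-t))^{1/2}/n,&nt\ge1.\end{cases}$$

By (2.3), $B_n\asymp P_n(1+nt(1-t))^{-1/2}$. In the first case this uses $1\le1-t+1/n\le2$, and in the second it uses $t+nt(1-t)\ge1$. Proposition 3.1(a) gives the upper bounds.

For the lower bounds take $\delta=t^2/(8(1+nt))$. Then $q\ge7t/8$ and $f\le\delta\le q^2/2$. Thus

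$$\varrho^2\ge q\Delta\ge\frac{q^3f}{4t}\gtrsim t^2\delta(1-t+\delta).$$

By (2.5), $q\ge\gamma\ge t-2\delta$, and $(t-2\delta)^{n-1}\ge\frac34t^{n-1}$. Propositions 4.4 and 4.5 show that both errors are $\gtrsim t^n(\delta(1-t+\delta))^{1/2}$.

If $nt<1$, then $\delta\asymp t^2$ and $1-t+\delta\asymp1$. If $nt\ge1$, then $\delta\asymp t/n$ and

$$n^2\delta(1-t+\delta)\asymp nt(1-t)+t^2\asymp1+nt(1-t),$$

because $nt(1-t)+t^2\ge1-t+t^2\ge\frac34$. In both cases the errors are $\gtrsim B_n$.

(b) Proposition 3.1(b) is the upper bound in (1.7), and it also bounds $E_n^Q(\mathscr H)$. As $\delta\to0$,

$$\Delta\sim\frac{t(1-t)}{2-t}\,\delta,\qquad\varrho^2\sim\kappa\delta,\qquad t-\gamma\sim\frac{2-t^2}{2-t}\,\delta.$$

With $\delta=t/(2n)$, Proposition 4.4 gives the matching lower bound $(1-o(1))\,t^{n-1}(\kappa t/(2\mathrm en))^{1/2}$.

With $\delta=t(2-t)/(2n(2-t^2))$, Proposition 4.5 gives the same expression multiplied by $((2-t)/(2-t^2))^{1/2}$. This factor exceeds $0.85^{1/2}>0.92$, since $0.85t^2-t+0.3$ has no real zero.

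(c) For $t=1$ and $\delta=1/n$ we have $\Delta\sim1/(2n^2)$ and $\varrho\sim1/n$. Both $q^{n-1}$ and $\gamma^{n-1}$ tend to $1/\mathrm e$. Apply Propositions 4.4, 4.5 and 3.1(c), and Lemma 2.2. □

**Theorem 5.3.** *Assume* (1.5) *with fixed $t<1$. Then $E_n(\mathscr X)=o(P_n)$ for every uniformly convex real Banach space $\mathscr X$. For $2\le p<\infty$ there are constants $c,C>0$, depending only on $p$ and $t$, such that*

$$c\,n^{-1/p}P_n\le E_n(\ell_p)\le C\,n^{-1/p}P_n\qquad(n\ge1).$$

*The upper bounds are achieved by* (SMNM) *with $b=b_M$.*

*Proof.* By (2.3), $P_n/t^n$ stays between two positive constants. Apply Propositions 3.2 and 4.2(b). □

**Remark 5.4.** Argyros and Hilout note that hypotheses involving $L_0$ alone have yielded only linear convergence for (NM) [2, Section 1]. By Theorem 5.1, an a priori bound for (NM) that is independent of $L$ and valid in all Banach spaces cannot be smaller than $P_n$. The same is true for the methods of Chebyshev and Halley, and for every other deterministic method that examines one point per step.

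**Remark 5.5.** The lower bounds on $E_n$ require that $L$ be unprescribed. If $L$ is prescribed and $t<1$, one can switch from (MNM) to (NM) and converge quadratically [1]. The lower bounds on $E_n^Q$ hold for every prescribed $L\ge L_0$.

## 6. Numerical examples

**Example 6.1.** Let $L_0=1$ and $r_0=3/8$, so that $t=1/2$. The recursion $P_{k+1}=\frac12P_k(1-P_k)$, $P_0=\frac12$, and Theorems 5.1 and 5.2 give

$$\lim_{n\to\infty}2^nE_n(\ell_1)\approx0.1965,\qquad\lim_{n\to\infty}2^n\sqrt n\,E_n(\mathscr H)=(6\mathrm e)^{-1/2}\approx0.2476.$$

In Hilbert space, multiplying the first step by $4/3$ therefore improves (1.6) by a factor asymptotic to about $0.79\sqrt n$. No $n$-point method does asymptotically better.

**Example 6.2.** Let $L_0=1$, $r_0=1/2$ and $n=100$. Then $E_{100}(\ell_1)=P_{100}\approx0.0188$. Proposition 4.4 with $\delta=0.01$ and Proposition 3.1(c) give

$$0.0035\le E_{100}(\mathscr H)\le0.0068.$$

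## Conclusion

The estimate function of [2, Theorem 4.5] gives the exact limit of what deterministic methods can guarantee from $L_0$ and $r_0$ in general real Banach spaces. For $2L_0r_0<1$ it can be improved in every uniformly convex space by changing a single step. In infinite-dimensional Hilbert space this change is asymptotically optimal, including the constant.

For $2L_0r_0=1$ we have not determined the exact Hilbert space constant. The best asymptotic gain over (1.6) then lies between $3$ and $2\mathrm e$. The exact order in $\ell_p$ for $1<p<2$ is also left open.
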